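\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}

\title[Learnability of all modular polynomials]{Learnability of all modular polynomials by two-layer networks and an exact analogue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
Experiments on grokking led to the hypothesis that the polynomials modulo $p$ which a two-layer network can learn are those obtained from addition or multiplication by relabelling. We prove two theorems which refute this classification for networks trained to optimality. First we show that for a bounded loss with a penalty on the weights, at every sufficiently large width, \emph{every} polynomial of bounded degree is learned from $p^{1+o(1)}$ of the $p^2$ entries of its table. This includes $x^3+xy^2+y$, the standard example of a task which does not grok. The proof applies the Weil bound to binary digits. Then we show that every polynomial $f(x)+xg(y)$ of bounded degree, such as $x^3+xy$, is computed without error at width $p^{1-c/\log\log p}$. At this width every network which fits a suitable vanishing fraction of the table generalises, whatever the loss. The proof uses multiplicative characters and the equidistribution of dilates in a torus.
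\end{abstract}
\maketitle

\section{Introduction}

Power et al.\ \cite{Power} trained neural networks on a part of the table of a polynomial modulo a prime. For $x+y$ and similar operations the networks eventually predicted the rest of the table, a phenomenon now called grokking. For $x^3+xy^2+y$ they only memorised, even when they were shown most of the entries. Gromov \cite[Section~3.2]{Gromov} found the same division for two-layer networks and raised the problem of deciding which functions a given architecture can learn. Doshi, He, Das and Gromov \cite{DHDG} proposed an answer: the learnable polynomials should be those of the form
\begin{equation}\label{eq:split}
h\big(g_1(x)+g_2(y)\big)\quad\textrm{or}\quad h\big(g_1(x)g_2(y)\big)
\tag{$*$}
\end{equation}
for some functions $h,g_1,g_2$ from the field to itself. The second form is reduced to addition by the discrete logarithm. We show in two different ways that this classification fails when the training objective is actually minimised. We first fix the model.

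\begin{defn} Let $p$ be an odd prime and let $\F$ be the field with $p$ elements. The activation function $\sigma$ is either $\max\{t,0\}$ or $t^2$; put $\kappa=2$ in the first case and $\kappa=3$ in the second. A network of width $r$ is a triple $\theta=(U,V,W)$ of real $r\times p$ matrices whose columns are indexed by $\F$. Its logit for the input $(a,b)\in\F^2$ and the label $c\in\F$ is
$$F_\theta(a,b,c)=\sum_{k=1}^rW_{kc}\,\sigma(U_{ka}+V_{kb}).$$
Let $\|\theta\|_\infty$ be the largest absolute value of an entry, and set $\|\theta\|=r\|\theta\|_\infty^\kappa$. Rescaling all the weights by a positive number multiplies $F_\theta$ and $\|\theta\|$ by the same factor.
\end{defn}

This is the two-layer perceptron with one-hot inputs used in \cite{Gromov}, \cite{DHDG} and \cite{MLWS}. As in \cite{MLWS} we measure weights by $\|\theta\|_\infty$, which is the norm implicitly controlled by the optimiser AdamW (see \cite{XL}).

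\begin{defn} Fix a function $P:\F^2\to\F$. The margin of $\theta$ at $(a,b)$ is
$$F_\theta(a,b,P(a,b))-\max_{c\neq P(a,b)}F_\theta(a,b,c).$$
A training set of size $n$ is a sequence of $n$ independent uniform elements of $\F^2$, labelled by $P$. Let $\err_\gamma(\theta)$ be the proportion of pairs in $\F^2$ at which the margin is at most $\gamma$, and let $\herr_\gamma(\theta)$ be the same proportion in the training set. The error of $\theta$ is $\err_0(\theta)$ and its training error is $\herr_0(\theta)$.
\end{defn}

\begin{defn} Let $\pi=e^{F_\theta(a,b,P(a,b))}/\sum_ce^{F_\theta(a,b,c)}$ be the probability assigned to the correct label. A bounded loss is a function $\mathcal L$ of the logits and the correct label such that
\begin{equation}\label{eq:loss}
(1-\pi)^2\leq\mathcal L\leq2(1-\pi).
\end{equation}
Examples are the squared error of the softmax output, and the truncated cross-entropy $\min\{1,-\log\pi\}$. For $\lambda>0$ the objective $J_\lambda(\theta)$ is the average of $\mathcal L$ over the training set plus $\lambda\|\theta\|$.
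\end{defn}

\begin{thm}\label{thm:all} There is an absolute constant $C_0$ such that the following holds for all sufficiently large $p$. Let $d,s$ be positive integers with
\begin{equation}\label{eq:range}
s\geq\log\log p,\qquad ds(\log\log p)^2\leq\log p,
\end{equation}
set $B=\exp\big(C_0\sqrt{ds\log p}\,\log\log p\big)$, and let $P\in\F[x,y]$ have degree at most $d$.
\begin{enumerate}
\item[(i)] There is an explicit network of width at most $B$ with error at most $e^{-s}$. Its matrices $U$ and $W$ do not depend on $P$.
\item[(ii)] Fix a bounded loss, let $r\geq B$, and suppose that $(p/n)^{1/3}\leq\lambda\leq1/B$. With probability at least $1-2/p$ over a training set of size $n$, every network which minimises $J_\lambda$ to within $e^{-s}$ among networks of width $r$ has error at most $200e^{-s}$.
\end{enumerate}
\end{thm}

Taking $s=\lceil\log\log p\rceil$, $\lambda=1/B$ and $n=\lceil pB^3\rceil$ gives

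\begin{cor}\label{cor:all} Let $d$ be fixed, or more generally let $d=o(\log p/(\log\log p)^3)$. There are a sample size $n=p^{1+o(1)}$ and a penalty $\lambda$ such that for every $P$ of degree at most $d$ and every width $r\geq p$, with probability $1-o(1)$ every minimiser of $J_\lambda$ has error $o(1)$.\qed
\end{cor}

This is close to the natural limit, since in a training set of size $o(p)$ almost all elements of $\F$ never occur. Earlier generalisation theorems concern addition: $\widetilde O(p^{5/3})$ samples suffice for quadratic networks \cite{MLWS}, and $\widetilde O(p)$ for sine networks \cite{HL}. The explicit two-layer solutions in \cite{Gromov} and \cite{DHDG} are for functions of the form \eqref{eq:split}. For other polynomials \cite{DHDG} uses a deeper network assembled from one expert for each monomial. In the opposite direction, \cite{Kam} proves obstructions to representability in a model with a fixed input encoding. We know of no earlier result showing that a two-layer network can learn $x^3+xy^2+y$ or $x^3+xy$ from $o(p^2)$ samples.

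Our starting point is the work of Bovdi and P\'al \cite{BP} on single neurons. They show that several interval-type conditions in a finite field are nearly independent, by expanding each into characters at a logarithmic price and applying the Weil bound to the non-principal terms. We run this argument, with additive characters, for the binary digits of $a,a^2,\ldots,a^d$. The phase $P(a,b)/p$ is congruent modulo $1$ to a real affine function of these digits, and independence confines this function to a window of length about $\sqrt{d\log p}$. On such a window the exponential is close to a polynomial of low degree, which has few monomials. This last step is the idea by which Alman and Williams \cite{AW} proved that Walsh--Hadamard matrices are not rigid; see also \cite{DL}. For fixed $d$ the powers of $a$ could be treated separately. The Weil bound gives the factor $\sqrt d$ in $B$ while keeping $U$ independent of $P$.

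The network in Theorem~\ref{thm:all} may have very large logits where it errs, which is why the loss is bounded. Our second theorem has no exceptional inputs.

\begin{thm}\label{thm:exact} For every $d\geq1$ there is a $c_d>0$ such that the following holds for all sufficiently large $p$. Let $P(x,y)=f(x)+xg(y)$, where $f\in\F[x]$ has degree at most $d$ and $g:\F\to\F$ is arbitrary. Then there is a network of width
$$r=\big\lfloor p^{1-c_d/\log\log p}\big\rfloor$$
with error zero. Moreover, if $n\geq p^{2-c_d/(2\log\log p)}$, then with probability at least $1-1/p$ every network of width $r$ with training error zero has error at most $p^{-c_d/(3\log\log p)}$.
\end{thm}

In particular the theorem applies to the ordinary cross-entropy. At this width its average over the training set has infimum zero, and every network for which this average is below $(\log2)/n$ has training error zero.

\begin{rem} Both theorems apply to $P=x^3+xy$, which is not of the form \eqref{eq:split} when $p$ is large. To see this consider the quadruples
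$$(c_1,c_2,c_3,c_4)=\big(P(a,b),P(a,b'),P(a',b),P(a',b')\big).$$
A function of the form \eqref{eq:split} produces at most $2p^3$ of them, because the four arguments of $h$ satisfy $z_1+z_4=z_2+z_3$ or $z_1z_4=z_2z_3$. For $x^3+xy$ take $a\neq0$, $b\neq b'$ and $t=a'/a\notin\{0,\pm1\}$. Then $t=(c_3-c_4)/(c_1-c_2)$ and $c_3-tc_1=(t^3-t)a^3$, so the quadruple determines $(a,a',b,b')$ up to three choices. Hence there are at least $(1/3-o(1))p^4$ quadruples.
\end{rem}

\begin{rem} Hypothesis~5.1 of \cite{DHDG} states that the form \eqref{eq:split} is sufficient for learning, and we do not contradict it. What fails is the other half of the proposed classification, which is supported there by experiments. Our results are asymptotic, they give accuracy $1-o(1)$ after training, and they concern networks which nearly minimise the objective or fit the data. We do not prove that SGD or Adam finds such networks. Thus the observed failures cannot be explained by the architecture and the polynomial alone; an explanation has to involve the optimiser, the choice of objective and width, or the small size of $p$.
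\end{rem}

The proof of Theorem~\ref{thm:exact} combines characters of the discrete logarithm with a finite version of the second method of \cite{BP}, in which the absence of integer relations makes dilates equidistribute in a torus. We use a random dilate to turn $f$ into a function of small period on a large set of rows of the table. These rows form a multiple of the set of divisors of a smooth number, a set with few products familiar from \cite{ES}. That affine maps in one variable have nearly invariant sets is also the reason they give poor expanders; see \cite{Klawe}.

\begin{cont} Section~2 contains three standard facts about networks, the character sum estimates, and the proof of Theorem~\ref{thm:all}. Section~3 is devoted to Theorem~\ref{thm:exact}.
\end{cont}

\section{Arbitrary polynomials and additive character sums}

\begin{notn} From now on $p$ is sufficiently large, and $C$ denotes an absolute constant which may change from line to line. For $z\in\F$ let $[z]\in\{0,\ldots,p-1\}$ be its representative. Write $e(t)=e^{2\pi it}$ and $e_p(z)=e([z]/p)$.

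A tensor is a function $T:\F^3\to\mathbb R$, and its row $a$ is $T(a,\cdot,\cdot)$. We say that $T$ has cost at most $A$ if
$$T(a,b,c)=A\,\E\big[u(a)v(b)w(c)\big]$$
for some random triple of functions $u,v,w:\F\to[-1,1]$. Cost is subadditive. If $u,v,w$ take values in the complex unit disk instead, then the real part of the right hand side has cost at most $4A$.
\end{notn}

\begin{lemma}\label{lem:four} Let $u\in\{0,1,-1\}$ and $v\in[-1,1]$. Then
$$\sum_{\eta,\eta'\in\{1,-1\}}\eta\eta'\,\sigma(\eta u+\eta'v)=\omega uv,$$
where $\omega=2$ if $\sigma(t)=\max\{t,0\}$, and $\omega=8$ if $\sigma(t)=t^2$.
\end{lemma}

\begin{proof} For the square this follows by expanding, and for $u=0$ the sum over $\eta$ cancels. In the remaining case only $\eta=u$ contributes, and the sum is $u\sum_{\eta'}\eta'(1+\eta'v)=2uv$.
\end{proof}

The next lemma is Maurey's sampling argument \cite{Pisier}. We will use its second part in the manner of \cite{SFBL}.

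\begin{lemma}\label{lem:sample} Let $A\geq1$ and $r\geq CA^2\log p$.
\begin{enumerate}
\item[(a)] If $T$ has cost at most $A$, then there is a network $\theta$ of width $r$ such that $\|\theta\|\leq4A$, we have $|F_\theta-T|\leq1/16$ everywhere, and $F_\theta$ vanishes on every row on which $T$ vanishes.
\item[(b)] If $\theta$ is a network of any width with $\|\theta\|\leq A$, then there is a network $\theta'$ of width $r$ with $|F_{\theta'}-F_\theta|\leq1/16$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof} Consider a random tensor with entries bounded by $4A$ in absolute value. By Hoeffding's inequality and a union bound over the $p^3$ entries, the average of $\lfloor r/4\rfloor$ or more independent copies is, with positive probability, everywhere within $1/16$ of the expectation.

For (a), replace $u(a)$ by $0$ if the row $a$ of $T$ vanishes, and otherwise by a random sign with conditional mean $u(a)$. This does not change the expectation. Average $r'=\lfloor r/4\rfloor$ copies of $Au(a)v(b)w(c)$. By Lemma~\ref{lem:four} each product $\omega uvw$ is the output of four neurons with weights in $[-1,1]$. Multiply all weights by $(A/(\omega r'))^{1/\kappa}$ and pad with zero neurons. Then $\|\theta\|\leq rA/(\omega r')\leq4A$.

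For (b), let $r_1$ be the width of $\theta$. Then $F_\theta$ is the expectation of $r_1W_{kc}\sigma(U_{ka}+V_{kb})$ for a uniformly random $k$, and this tensor is bounded by $4\|\theta\|$. Average $r$ copies.
\end{proof}

\begin{lemma}\label{lem:count} Fix $P$, $r$ and $\gamma$. With probability at least $1-1/p$, every network $\theta$ of width $r$ satisfies
$$\err_\gamma(\theta)\leq2\,\herr_\gamma(\theta)+\frac{Cpr\log p}{n}.$$
\end{lemma}

\begin{proof} We claim that the set of pairs with margin at most $\gamma$ takes at most $p^{Cpr}$ values as $\theta$ varies. This is trivial if $r\geq p$, so let $r<p$. By Warren's theorem (see \cite{Warren} and \cite{GJ}), $N$ polynomials of degree at most $3$ in $k$ real variables have at most $(CN)^k$ sign patterns in $\{-,0,+\}^N$. Here $k=3pr$. Apply this first to the $rp^2$ linear forms $U_{ja}+V_{jb}$. Once their signs are fixed, the $p^3$ quantities
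$$F_\theta(a,b,P(a,b))-F_\theta(a,b,c)-\gamma$$
are fixed polynomials of degree at most $3$ in $\theta$, and their signs determine the set. A second application proves the claim.

A fixed set of density $\delta$ contains less than the proportion $\delta/2$ of the training set with probability at most $e^{-n\delta/8}$, by the Chernoff bound. Now take a union bound over the sets with $\delta>Cpr\log p/n$.
\end{proof}

\begin{notn} Fix $d$ and $s$ satisfying \eqref{eq:range}. Set
$$m=\lceil\log_2p\rceil,\qquad I=\{1,\ldots,d\}\times\{0,\ldots,m-1\},\qquad M=|I|=dm.$$
Note that $M\leq\log^2p$. For $z\in\F$ and $0\leq i<m$ let $x_i(z)$ be $1$ or $-1$ according as the coefficient of $2^i$ in the binary expansion of $[z]$ is $0$ or $1$. For $S\subseteq I$ put
$$x_S(a)=\prod_{(j,i)\in S}x_i(a^j).$$
Every $\varphi:\F\to\mathbb C$ has an expansion $\varphi(z)=\sum_{h\in\F}\widehat\varphi(h)e_p(hz)$. The quantity $\|\widehat\varphi\|_1=\sum_h|\widehat\varphi(h)|$ is submultiplicative under products of functions.
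\end{notn}

The following is a variant of \cite[Lemma~2.3]{BP}.

\begin{lemma}\label{lem:l1} We have $\|\widehat{x_i}\|_1\leq3\log^2p$ for every $i<m$.
\end{lemma}

\begin{proof} For integers $1\leq q'\leq q$ and real $\beta$ we have
\begin{equation}\label{eq:geom}
\sum_{h=0}^{q-1}\Big|\frac1q\sum_{z=0}^{q'-1}e\big((\beta-h/q)z\big)\Big|\leq3+\log q.
\end{equation}
Indeed for each integer $k\geq0$ there are at most two $h$ such that the distance from $\beta-h/q$ to $\mathbb Z$ lies in $[k/q,(k+1)/q)$. Summing the geometric series bounds the corresponding terms by $1/(2k)$ if $k\geq1$, and they are at most $1$ if $k=0$.

Let $q=2^{i+1}\leq2p$. As a function of $[z]$, the sign $x_i$ has period $q$, and on $[0,q)$ it equals $2\cdot1_{[0,q/2)}-1$. By \eqref{eq:geom} with $\beta=0$ we can write $x_i(z)=\sum_{h<q}c_he(h[z]/q)$ with $\sum|c_h|\leq7+2\log(2p)$. By \eqref{eq:geom} with modulus $p$, the Fourier coefficients of each function $z\mapsto e(h[z]/q)$ on $\F$ have absolute sum at most $3+\log p$. The product of the two bounds is at most $3\log^2p$.
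\end{proof}

\begin{lemma}\label{lem:weil} Let $m_0\geq0$, and let $S\subseteq I$ be a nonempty set such that $i<m-m_0$ for every $(j,i)\in S$. Then
$$\Big|\frac1p\sum_{a\in\F}x_S(a)\Big|\leq2^{1-m_0}+dp^{-1/2}(3\log^2p)^{|S|}.$$
\end{lemma}

\begin{proof} Let $\varphi_j$ be the product of the $x_i$ with $(j,i)\in S$. Then
$$\frac1p\sum_ax_S(a)=\sum_{h\in\F^d}\Big(\prod_{j=1}^d\widehat{\varphi_j}(h_j)\Big)\frac1p\sum_ae_p(h_1a+\cdots+h_da^d).$$
If $h\neq0$ then the polynomial in the last sum has degree between $1$ and $d<p$, so this sum has absolute value at most $(d-1)p^{1/2}$ by the Weil bound \cite[Theorem~5.38]{LN}. By Lemma~\ref{lem:l1} these terms contribute at most $dp^{-1/2}(3\log^2p)^{|S|}$.

The term $h=0$ is the product of the means of the $\varphi_j$, each of absolute value at most $1$. Choose $(j,i)\in S$ with $i$ minimal. Then $\varphi_j$ sums to zero on every block of $2^{i+1}$ consecutive integers in $[0,p)$ which starts at a multiple of $2^{i+1}$. So its mean is at most $2^{i+1}/p\leq2^{m-m_0}/p\leq2^{1-m_0}$ in absolute value.
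\end{proof}

\begin{lemma}\label{lem:window} Let $\tau=12\sqrt{sM}$. For all coefficients $y_{j,i}\in[-1,1]$, the proportion of $a\in\F$ such that
$$\Big|\sum_{(j,i)\in I}y_{j,i}\,x_i(a^j)\Big|>\tau$$
is at most $2e^{-4s}$.
\end{lemma}

\begin{proof} Put $m_0=\lceil s\log_2M\rceil+2$. By \eqref{eq:range} the terms with $i\geq m-m_0$ contribute at most
$$dm_0\leq4ds\log\log p\leq4\sqrt{ds\log p}\leq4\sqrt{sM}.$$
Let $t(a)$ be the sum of the other terms. Again by \eqref{eq:range} we have $dM^s(3\log^2p)^{2s}=p^{o(1)}$, so the bound in Lemma~\ref{lem:weil} is at most $M^{-s}$ whenever $|S|\leq2s$.

Expand $t(a)^{2s}$ as a sum over $2s$-tuples of indices. There are at most $(2s-1)!!\,M^s\leq(sM)^s$ tuples in which every index occurs an even number of times. Each of the at most $M^{2s}$ other tuples gives a multiple of some $x_S$ with $1\leq|S|\leq2s$, with a coefficient in $[-1,1]$. Hence the mean of $t(a)^{2s}$ is at most $2(sM)^s$. By Markov's inequality $|t(a)|\leq e^2\sqrt{sM}$ outside a proportion $2e^{-4s}$, and $e^2+4<12$.
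\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}] Write $\varepsilon=e^{-s}$ and $P(x,y)=\sum_{j=0}^dx^jg_j(y)$. In $\F$ we have $z=\sum_{i<m}2^{i-1}(1-x_i(z))$. For $0\leq l<m$ set
$$\phi_l(b)=2^l\Big(g_0(b)+\sum_{(j,i)\in I}2^{i-1}g_j(b)\Big)\in\F,$$
$$t_l(a,b)=\sum_{(j,i)\in I}\frac{[-2^{l+i-1}g_j(b)]}{p}\,x_i(a^j)\in\mathbb R.$$
Then
\begin{equation}\label{eq:phase}
e_p\big(2^lP(a,b)\big)=e_p(\phi_l(b))\,e(t_l(a,b)).
\end{equation}
Call $(a,b)$ good if $|t_l(a,b)|\leq\tau$ for every $l<m$, and bad otherwise. By Lemma~\ref{lem:window}, applied for each $b$ and $l$, the proportion of bad pairs is at most $2me^{-4s}\leq\varepsilon$.

Let $K=\lceil35\tau\rceil$, and let $Q$ be the Taylor polynomial of $e(t)$ at $0$ of degree $K$. For real $|t|\leq\tau$ we have
$$|e(t)-Q(t)|\leq\frac{(2\pi\tau)^{K+1}}{(K+1)!}\leq2^{-K}\leq\frac1{8m}.$$
Define
$$T(a,b,c)=2\operatorname{Re}\sum_{l<m}e_p(\phi_l(b))\,Q(t_l(a,b))\,e_p(-2^lc).$$
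If $(a,b)$ is good, then by \eqref{eq:phase} this differs by at most $1/4$ from $2\sum_{l<m}\cos(2\pi2^l[z]/p)$, where $z=P(a,b)-c$. The latter equals $2m$ if $z=0$. If $z\neq0$, it is at most $2m-2$, because some $2^l[z]/p$ has distance at least $1/4$ from $\mathbb Z$: otherwise this distance would start from at least $1/p$ and double $m-1$ times. So at every good pair the value of $T$ at the correct label exceeds all the others by at least $3/2$.

Since $x_i^2=1$, we can expand
$$Q(t_l(a,b))=\sum_{S\subseteq I,\ |S|\leq K}Q_{l,S}(b)\,x_S(a),$$
where $|Q_{l,S}(b)|\leq\sum_{k\leq K}(2\pi M)^k/k!\leq(7M)^K$. Hence $T$ is a sum of at most $R=2m(M+1)^K$ terms of the form
$$2(7M)^K\,x_S(a)\,v(b)\,w(c),$$
where $|v|\leq1$ and $w(c)$ is the real or the imaginary part of $e_p(2^lc)$. Only the functions $v$ depend on $P$. By Lemma~\ref{lem:four} the tensor $T$ is the output of a network of width at most $4R$ whose matrices $U$ and $W$ do not depend on $P$. Moreover $T$ has cost at most $A=2(7M)^KR$, and
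$$\log A\leq CK\log M\leq C\sqrt{ds\log p}\,\log\log p.$$
As $s\leq\sqrt{s\log p}$, we may choose $C_0$ so that
\begin{equation}\label{eq:B}
B\geq\varepsilon^{-1}A^2\log^3p.
\end{equation}
In particular $B\geq4R$, which proves (i).

For (ii), Lemma~\ref{lem:sample}(a) gives a network of width $r$ with $\|\theta\|\leq4A$ and margin at least $1$ at all good pairs. After rescaling we get a network $\theta_0$ with $\|\theta_0\|\leq8A\log p$ and margin at least $2\log p$ at these pairs. By \eqref{eq:loss} its loss is at most $2/p$ at good pairs and at most $2$ at bad ones. Since $n\geq pB^3$, the Chernoff bound shows that with probability at least $1-e^{-n\varepsilon/3}\geq1-1/p$ the proportion of bad pairs in the training set is at most $2\varepsilon$. In this event \eqref{eq:B} gives
$$J_\lambda(\theta_0)\leq4\varepsilon+2/p+8\lambda A\log p\leq6\varepsilon.$$

Now let $\theta$ minimise $J_\lambda$ to within $\varepsilon$. Then $J_\lambda(\theta)\leq7\varepsilon\leq1$, so $\|\theta\|\leq1/\lambda$. At a pair with margin at most $1$ the loss is at least $(1+e)^{-2}>1/14$ by \eqref{eq:loss}, so $\herr_1(\theta)\leq98\varepsilon$. By Lemma~\ref{lem:sample}(b) there is a network $\theta'$ of width $r_0=\lceil C\lambda^{-2}\log p\rceil$ whose margins differ from those of $\theta$ by at most $1/8$. The number $r_0$ does not depend on the training set. So outside a further event of probability $1/p$, Lemma~\ref{lem:count} gives, for all such $\theta$ at once,
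$$\begin{aligned}
\err_0(\theta)\leq\err_{1/2}(\theta')&\leq2\,\herr_{1/2}(\theta')+\frac{Cpr_0\log p}{n}\\
&\leq2\,\herr_1(\theta)+C\lambda\log^2p\leq200\varepsilon.
\end{aligned}$$
Here we used $p/n\leq\lambda^3$ in the third inequality, and $\lambda\leq1/B$ with \eqref{eq:B} in the last.
\end{proof}

\section{Exact realisation and equidistribution of dilates}

It is enough to construct the network for $P(x,y)=f(x)+xy$, since for general $g$ we may then replace the column $b$ of $V$ by the column $g(b)$. In this section $d$ is fixed, and $o(1)$ denotes a quantity which tends to zero as $p\to\infty$, uniformly in everything except $d$.

\begin{notn}\label{notn:G} Let $D$ be the product of the first $N$ primes, where $N$ is maximal subject to $D^{62}\leq p^{1/(100d^2)}$. By Chebyshev's estimates
\begin{equation}\label{eq:N}
N\geq c_d'\,\frac{\log p}{\log\log p}
\end{equation}
for some $c'_d>0$. Let $G$ and $G'$ be the sets of positive divisors of $D^{31}$ and $D^{62}$, respectively. Then
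$$|G|=32^N,\qquad|G'|\leq2^N|G|,\qquad G\cdot G\subseteq G'.$$
Set $Z=D^{62}$, $H=Z^{2d+4}$ and $\Lambda=\log^2p$. Since $Z^2<p$, two products of at most two elements of $G'$ which agree modulo $p$ are equal. Since $1+(2d+4)(d+1)\leq13d^2$, we also have
\begin{equation}\label{eq:small}
5dZ\Lambda\,(5\Lambda H)^{d+1}\leq p^{1/5}.
\end{equation}
\end{notn}

\begin{defn} Write $f(x)=\sum_{j\in\mathcal J}f_jx^j$ with every $f_j\neq0$. For $\alpha\in\F^*$ let $z_j=f_j\alpha^j$, and for $h\in\mathbb Z^{\mathcal J}$ let $\langle h,z\rangle=\sum_jh_jz_j\in\F$. We call $\alpha$ resonant if $\langle h,z\rangle=0$ for some nonzero $h$ with $\max|h_j|\leq2\Lambda H$. Put
$$\Sigma_\alpha=\{\langle h,z\rangle\mid|h_j|<H\textrm{ for every }j\in\mathcal J\}.$$
An element $t\in\F$ is exceptional for $\alpha$ if $kt\in\ell\,\Sigma_\alpha$ for some integer $k$ with $0<|k|\leq2Z$ and some prime $\ell\leq\Lambda$.
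\end{defn}

\begin{lemma}\label{lem:few} There are at most $p^{1/5}/Z$ resonant $\alpha$. For every $\alpha$ there are at most $p^{1/5}$ exceptional elements.
\end{lemma}

\begin{proof} As $2\Lambda H<p$, each nonzero $h$ in the definition of resonance makes $\langle h,z\rangle$ a nonzero polynomial in $\alpha$ of degree at most $d$. So there are at most $d(5\Lambda H)^{d+1}$ resonant $\alpha$. An exceptional element is determined by $k$, $\ell$ and an element of $\Sigma_\alpha$, which leaves at most $4Z\Lambda(2H)^{d+1}$ possibilities. Both claims now follow from \eqref{eq:small}.
\end{proof}

The next lemma provides a random dilate of the point $([z_j]/p)_j$ of the torus $(\mathbb R/\mathbb Z)^{\mathcal J}$ which lies very close to a point of small order, and which still separates the elements of $\F$.

\begin{lemma}\label{lem:dilate} Suppose that $\alpha$ is not resonant. Then there is a random triple $(\ell,\xi,\rho)$, where $\ell\leq\Lambda$ is a prime, $\xi\in\F$ and $\rho\in\mathbb Z[x]$, with the following properties.
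\begin{enumerate}
\item[(a)] For all $\beta,q\in G$ we have $\E\,\big|e_p(\xi\beta f(\alpha q))-e(\beta\rho(q)/\ell)\big|=o(1)$.
\item[(b)] For every $t\in\F^*$ we have $\E\,e_p(\xi t)=o(1)$.
\item[(c)] If $t$ is not exceptional for $\alpha$ and $k$ is an integer with $0<|k|\leq2Z$, then $\E[e_p(\xi kt)\mid\ell]=0$.
\end{enumerate}
\end{lemma}

\begin{proof} Let $\mathcal K(t)=\sum_{|h|<H}(1-|h|/H)e(ht)\geq0$ be the Fej\'er kernel, and give $\mu\in\F$ the weight $p^{-1}\prod_{j\in\mathcal J}\mathcal K([\mu z_j]/p)$. By orthogonality the weighted sum of $e_p(\mu t)$ equals
$$\sum_{\substack{|h_j|<H\\ \langle h,z\rangle=-t}}\ \prod_{j\in\mathcal J}\Big(1-\frac{|h_j|}{H}\Big).$$
Since $\alpha$ is not resonant this sum has at most one term. The case $t=0$ shows that the weights form a probability distribution, and for this distribution
\begin{equation}\label{eq:fejer}
\E\,e_p(\mu z_j)=1-\frac1H,\qquad\E\,e_p(\mu t)=0\quad(t\notin\Sigma_\alpha).
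\end{equation}
Choose $\ell$ uniformly among the primes up to $\Lambda$, independently of $\mu$, and put $\xi=\mu/\ell\in\F$. Then (c) follows at once from \eqref{eq:fejer}.

Let $\rho_j$ be an integer nearest to $\ell[\xi z_j]/p$, and put $\rho(x)=\sum_j\rho_jx^j$. The number $\delta_j=|\ell[\xi z_j]/p-\rho_j|$ is the distance from $[\mu z_j]/p$ to $\mathbb Z$, so $4\delta_j\leq|1-e_p(\mu z_j)|$. The square of the right hand side has mean $2/H$ by \eqref{eq:fejer}, hence $\E\,\delta_j\leq H^{-1/2}=Z^{-d-2}$. Now
$$e_p(\xi\beta f(\alpha q))=e\Big(\sum_j\beta q^j\frac{[\xi z_j]}{p}\Big)$$
differs from $e(\beta\rho(q)/\ell)$ by at most $2\pi Z^{d+1}\sum_j\delta_j$. The mean of this bound is at most $2\pi(d+1)/Z$, which proves (a).

For (b) consider the primes $\ell\leq\Lambda$ such that $t/\ell\in\Sigma_\alpha$, say $t=\langle\ell h,z\rangle$ with $|h_j|<H$. Since $\alpha$ is not resonant, the integer vector $\ell h$ is the same for all of them. It is nonzero, and its entries are less than $p$ in absolute value. Each of these primes divides all its entries, so there are at most $\log_2p$ of them. This is a proportion $o(1)$ of the primes up to $\Lambda$, and the other primes contribute zero by \eqref{eq:fejer}.
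\end{proof}

\begin{lemma}\label{lem:slab} Suppose that $\alpha$ is not resonant, and let $X\subseteq\alpha G\subseteq\F$. Let $T_X$ be the characteristic function of the set of triples $(a,b,c)$ such that $a\in X$, $c=P(a,b)$, and neither $\alpha b$ nor $c$ is exceptional for $\alpha$. Then there is a tensor of cost at most $4^{N+1}\Lambda^5$ which vanishes on the rows outside $X$ and differs from $T_X$ by $o(1)$ everywhere.
\end{lemma}

\begin{proof} Take $(\ell,\xi,\rho)$ from Lemma~\ref{lem:dilate}. Given this triple, choose independently a uniform $\nu\in\{0,\ldots,\ell-1\}$ and a uniform character $\chi$ of $\F^*$. Let $u(a)=\ell\chi(q)$ if $a=\alpha q\in X$ with $q\in G$ and $\rho(q)\equiv\nu\pmod\ell$, and let $u(a)=0$ for all other $a$. Set
$$\begin{aligned}
v(b)&=|G|^{-1/2}\sum_{\gamma\in G'}\overline{\chi(\gamma)}\,e_p(\xi\gamma\alpha b),\\
w(c)&=|G|^{-1/2}\sum_{\beta\in G}\chi(\beta)\,e(\beta\nu/\ell)\,e_p(-\xi\beta c).
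\end{aligned}$$
Let $a=\alpha q\in X$. Averaging $u(a)v(b)w(c)$ over $\chi$ leaves exactly the terms with $\gamma=\beta q$, one for each $\beta\in G$. Averaging over $\nu$ cancels the factor $\ell$ and replaces $\nu$ by $\rho(q)$. Therefore
\begin{equation}\label{eq:ideal}
\begin{aligned}
\E\,u(a)v(b)w(c)&=\frac1{|G|}\sum_{\beta\in G}\E\,e(\beta\rho(q)/\ell)\,e_p\big(\xi\beta(ab-c)\big)\\
&=\frac1{|G|}\sum_{\beta\in G}\E\,e_p\big(\xi\beta(P(a,b)-c)\big)+o(1)\\
&=1_{c=P(a,b)}+o(1),
\end{aligned}
\end{equation}
by parts (a) and (b) of Lemma~\ref{lem:dilate}, respectively.

It remains to make $v$ and $w$ bounded. Averaging over $\chi$ gives $\E|v(b)|^2\leq2^N$ and $\E|w(c)|^2=1$, and also
$$\E|v(b)|^4=\frac1{|G|^2}\sum_{\substack{\gamma_1,\ldots,\gamma_4\in G'\\ \gamma_1\gamma_2=\gamma_3\gamma_4}}\E\,e_p\big(\xi(\gamma_1+\gamma_2-\gamma_3-\gamma_4)\alpha b\big).$$
Suppose that $\alpha b$ and $c$ are not exceptional. By Lemma~\ref{lem:dilate}(c) only the terms with $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ remain. Two integers are determined up to order by their sum and product, so there are at most $2|G'|^2$ such terms, and $\E|v(b)|^4\leq2\cdot4^N$. The same computation, conditioned on $\ell$ and $\nu$, gives $\E|w(c)|^4\leq2$.

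Put $L=2^N\Lambda^2$. Let $\tilde v(b)=v(b)$ if $|v(b)|\leq L$ and $\alpha b$ is not exceptional, and let $\tilde v(b)=0$ otherwise. Likewise let $\tilde w(c)=w(c)$ if $|w(c)|\leq L$ and $c$ is not exceptional, and let $\tilde w(c)=0$ otherwise. The tensor $\operatorname{Re}\E\,u(a)\tilde v(b)\tilde w(c)$ has cost at most $4\Lambda L^2=4^{N+1}\Lambda^5$. Like $T_X$, it is zero if $a\notin X$ or if $\alpha b$ or $c$ is exceptional. At all other triples the Cauchy--Schwarz inequality and the moment bounds give
$$\big|\E\,u(vw-\tilde v\tilde w)\big|\leq\frac{\Lambda}{L}\,\E\big(|v|^2|w|+|v||w|^2\big)\leq\frac{3\cdot2^N\Lambda}{L}=o(1),$$
and the claim follows from \eqref{eq:ideal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}] Choose $R=\lceil2p\log p/|G|\rceil$ independent uniform elements $\alpha\in\F^*$. A given element of $\F^*$ lies in none of the sets $\alpha G$ with probability at most $p^{-2}$, so for some choice these sets cover $\F^*$. Discard the resonant $\alpha$, and shrink the remaining sets to make them disjoint. By Lemma~\ref{lem:few} and $|G|\leq Z$ we obtain a partition
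$$\F=X_0\cup X_1\cup\cdots\cup X_{R'},\qquad R'\leq R,$$
where $|X_0|\leq1+p^{1/5}$, and for $i\geq1$ we have $X_i\subseteq\alpha_iG$ with $\alpha_i$ not resonant. The network is the union of three groups of neurons.

First, for each $i\geq1$ apply Lemma~\ref{lem:slab} to $\alpha_i$ and $X_i$, followed by Lemma~\ref{lem:sample}(a). This gives a network of width at most $C16^N\Lambda^{10}\log p$ whose output vanishes on the rows outside $X_i$ and is within $1/8$ of $T_{X_i}$.

Second, for $a\in X_i$ with $i\geq1$ let $E_a$ be the set of $b$ such that $\alpha_ib$ or $P(a,b)$ is exceptional for $\alpha_i$. Since $a\neq0$, the map $b\mapsto P(a,b)$ is a bijection, so $|E_a|\leq2p^{1/5}$ by Lemma~\ref{lem:few}. For $a\in X_0$ let $E_a$ be empty. Let the values of $v$ and $w$ be independent uniform signs, and put
$$u(a)=\sum_{b\in E_a}v(b)\,w(P(a,b)).$$
Then $T'(a,b,c)=\E\,u(a)v(b)w(c)$ is the characteristic function of the triples with $b\in E_a$ and $c=P(a,b)$, and it has cost at most $2p^{1/5}$. By Lemma~\ref{lem:sample}(a) it is within $1/16$ of the output of a network of width at most $Cp^{2/5}\log p$ which vanishes on the rows in $X_0$.

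On a row $a\in X_i$ with $i\geq1$ we have $T_{X_i}+T'=1_{c=P(a,b)}$, and only two of the networks constructed so far contribute to this row. So their total output has margin at least $1-2(1/8+1/16)>0$ there.

Third, for each $a_0\in X_0$ the tensor
$$1_{a=a_0}\operatorname{Re}\big(e_p(P(a_0,b))\,e_p(-c)\big)$$
is the output of eight neurons by Lemma~\ref{lem:four}. It vanishes on the other rows, and on the row $a_0$ it has a strict maximum at $c=P(a_0,b)$.

The resulting network has error zero. Its width is at most
$$CR\,16^N\Lambda^{10}\log p+Cp^{2/5}\log p+8|X_0|\leq Cp\,2^{-N}\log^{22}p+p^{1/2}.$$
By \eqref{eq:N} this is at most $r=\lfloor p^{1-c_d/\log\log p}\rfloor$ for $c_d=c_d'/2$ and large $p$, and we pad with zero neurons to reach width $r$.

Finally apply Lemma~\ref{lem:count} with $\gamma=0$, which is valid for every $P$. With probability at least $1-1/p$, every network of width $r$ with training error zero has error at most
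$$\frac{Cpr\log p}{n}\leq Cp^{-c_d/(2\log\log p)}\log p\leq p^{-c_d/(3\log\log p)},$$
as claimed.
\end{proof}

\end{document}
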